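# A Size-Independent Stabilizability Test and a Sharp Cut-Set Bound for Triangular and Quadratically Invariant Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal controllers for quadratically invariant problems can be computed, but the known formulas do not tell whether the optimal performance stays bounded as the network grows. We study this question for the $H_\infty$ gain $\gamma$ of the four basic closed-loop maps, for strictly proper rational plants under any quadratically invariant sparsity constraint. We prove that $g\le\gamma\le 14g\exp(4000\kappa^2g^2)$. Here $g$ is the worst value of a static convex problem solved separately at each complex frequency, and $\kappa$ is a normalized derivative of the plant. No dimension enters the bound. If closed loops are required to be bounded on a sector wider than the right half-plane, the result is a necessary and sufficient condition for size-independent gain. For $N$-player triangular problems, $g$ is explicit. Moreover, if every two-player cut achieves gain $\bar\gamma$ on a sector widened by an angle $\theta$, then $N$ players achieve gain $O(\bar\gamma^2\min\{N,1/\theta\})$, and the exponent of $\min\{N,1/\theta\}$ is optimal. As applications, we bound the LQG price of decentralization and characterize string stabilizability, with unlimited look-ahead, of heterogeneous platoons of well-damped minimum-phase vehicles of bounded order.

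## Nomenclature

- $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Euclidean norm, and $j=\sqrt{-1}$.
- A *projection* is an idempotent matrix, not necessarily orthogonal. We use the standard identity $\|I-T\|=\|T\|$ for projections other than $0$ and $I$.
- For $0\le\theta<\pi/2$, let $\Sigma_\theta=\{s\ne0:|\arg s|<\pi/2+\theta\}$ and $\|X\|_{\infty,\theta}=\sup_{s\in\Sigma_\theta}\|X(s)\|$. Thus $\|\cdot\|_{\infty,0}$ is the $H_\infty$ norm. A rational function bounded on $\Sigma_\theta$ is stable, and its poles have damping ratio greater than $\sin\theta$.
- $\mathrm{row}\{\cdot\}$ and $\mathrm{col}\{\cdot\}$ denote block rows and block columns.
- $\mathbb D$ is the open unit disc, $\bar\partial$ is the Cauchy–Riemann operator, and $dA$ is area measure.

## I. Introduction

Quadratic invariance (QI) [14] makes distributed controller synthesis convex, and state-space solutions or structural results are now available for many QI problems [10], [12], [16], [18]. For a chain of $N$ players, Tanaka and Parrilo [19] obtained the optimal LQG controller from $2N$ coupled Riccati equations, under a nonsingularity assumption. They also expressed the price of the information constraint as a sum of $N-1$ terms.

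These results solve each instance, but they do not say how the optimum behaves as $N$ grows. The same is true of qualitative stabilizability tests [15], [22]. The difficulty is real: in a string of vehicles, every member can be stable while disturbances are amplified without bound along the string [6], [11], [17]. This paper determines when a QI constraint permits a gain that is independent of the size of the network.

The problem is formulated as follows. Let $P$ be a strictly proper real rational $p\times m$ matrix, and consider the loop $y=Pu$, $u=d+K(y-v)$. The map from the disturbance and noise $(d,v)$ to $(u,y)$ is

$$T(P,K)=\begin{bmatrix}I\\P\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}I&-K\end{bmatrix}.$$

The loop is internally stable exactly when $T(P,K)$ is stable. The reciprocal of its $H_\infty$ norm is the normalized coprime factor stability margin [8], [21]. The controller must take its values in a subspace $\mathcal S\subset\mathbb C^{m\times p}$.

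**Assumption 1.** There is a complex algebra $\mathcal A$ of $(m+p)\times(m+p)$ matrices, closed under entrywise conjugation and containing $I$ and $E_u=\mathrm{diag}\{I_m,0\}$, such that

$$\begin{bmatrix}0&0\\P(s)&0\end{bmatrix}\in\mathcal A\ \text{ whenever $s$ is not a pole},\qquad \mathcal S=\Big\{K:\begin{bmatrix}0&K\\0&0\end{bmatrix}\in\mathcal A\Big\}.$$

Every QI sparsity constraint satisfies Assumption 1 (Appendix A). In the *triangular problem*, each input and each output belongs to one of $N\ge2$ ordered players. Then $\mathcal A$ consists of the matrices that are lower block triangular when channels are grouped by player.

**Problem 1.** Define

$$\gamma_\theta=\inf\{\|T(P,K)\|_{\infty,\theta}:\ K\text{ real, rational, proper and }\mathcal S\text{-valued}\}.$$

Characterize the families of plants and constraints, of arbitrary sizes, on which $\gamma_\theta$ is bounded.

The case $\theta=0$ is ordinary robust stabilization. A positive $\theta$ also asks for damping, without prescribing any time scale.

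The closest earlier result is due to Treil and Wick [20]. Their theorem on bounded analytic projections implies the unconstrained case of our upper bound, but it gives no control over the zero pattern of the controller. The corona theorems for Banach algebras in [1], [4] rest on compactness assumptions. Size-independent margins for decentralized state-feedback LQR appear in [9].

We borrow three tools. They are the description of a closed loop as a projection [5], weighted Cauchy kernels of the type in [3], and Arveson's distance formula [2], [13], which was used for time-varying control in [7].

## II. Summary of the Result

At each $s$ that is not a pole of $P$, define

$$g(s)=\inf_{K\in\mathcal S}\|T(P(s),K)\|,\qquad \kappa(s)=|s|\,\big\|(I+PP^*)^{-1/2}P'(s)(I+P^*P)^{-1/2}\big\|,$$

where $P^*$ is the conjugate transpose of $P(s)$. Let $g_\theta$ and $\kappa_\theta$ be the suprema over $\Sigma_\theta$.

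In the definition of $g(s)$, the controller is a constant complex matrix chosen anew at each $s$. No causality or stability is imposed, and the problem is a semidefinite program (Section III-A). The number $\kappa(s)$ is the rate of change of the plant with $\log s$, measured in the chordal metric of [21]. It does not involve the constraint.

**Theorem 1.** *Under Assumption 1, for $0\le\theta<\pi/2$,*

$$g_\theta\le\gamma_\theta\le14\,g_\theta\exp\big(4000\,\kappa_\theta^2g_\theta^2\big).\tag{1}$$

*Moreover, for $0\le\theta'<\theta$,*

$$\kappa_{\theta'}\le\gamma_\theta/\sin(\theta-\theta').\tag{2}$$

*Consequently, for every family of problems satisfying Assumption 1:*

*(a) If $\kappa_0$ is bounded, then $\gamma_0$ is bounded if and only if $g_0$ is bounded.*

*(b) $\gamma_\theta$ is bounded for some $\theta>0$ if and only if $g_\theta$ and $\kappa_\theta$ are both bounded for some $\theta>0$.*

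Inequality (2) can be applied to the centralized problem. Hence, once the centralized problem has well-damped solutions of bounded gain, the only remaining obstruction to decentralization is static.

The numerical constants in (1) are not optimized. The form of the result is, however, necessary in two respects. Even for scalar plants, where $g_0=1$, the gain can be as large as $\exp(c\kappa_0^2)$ (Appendix E). And without Assumption 1, statement (a) is false (Appendix F).

For the triangular problem, *cut $i$* merges players $1,\dots,i$ into a head and the remaining players into a tail, so that

$$P=\begin{bmatrix}P_h&0\\P_c&P_t\end{bmatrix}.$$

Define the normalized coupling across the cut by

$$c_i(s)=\big\|(I+P_tP_t^*)^{-1/2}P_c(I+P_h^*P_h)^{-1/2}\big\|.$$

Let $\gamma_\theta^{cut}$ be the largest value of $\gamma_\theta$ among the $N-1$ resulting two-player problems. We call it the *cut-set bound*.

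**Theorem 2.** *The following hold for the triangular problem.*

*(a) $g(s)^2=1+\max_ic_i(s)^2$.*

*(b) For $0\le\theta'<\theta<\pi/2$,*

$$\gamma^{cut}_\theta\le\gamma_\theta\le2N(\gamma_\theta^{cut})^2,\qquad \gamma_{\theta'}\le\frac{45}{\theta-\theta'}(\gamma_\theta^{cut})^2.\tag{3}$$

*The first pair of inequalities also holds for $\theta=0$.*

*(c) For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every $N=2,4,8,\dots$, some stable $N$-player plant satisfies $\gamma^{cut}_{1/N}\le C_\varepsilon$ and $\gamma_0\ge N^{1-\varepsilon}/3$.*

Thus a chain with well-damped closed loops is uniformly stabilizable exactly when its two-player cuts are. With light damping, the loss relative to the cuts can be almost linear in $N$, but no worse.

The next statement concerns the quantity $J_{dcnt}$ of [19]. Consider an LQG problem whose generalized plant $G$ has $G_{22}=P$ and satisfies the standard assumptions of centralized $H_2$ synthesis. Let $K_c$ be the optimal centralized controller and $J_{cnt}$ its cost. Let $J_{opt}$ be the infimal cost under the constraint, and put $J_{dcnt}^2=J_{opt}^2-J_{cnt}^2$.

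Define the *leakage* $\lambda$ as the $H_2$ distance from $T(P,K_c)$ to the $\mathcal A$-valued functions. In the triangular problem, it is the $H_2$ norm of the part of the centralized closed loop that points upstream.

**Corollary 1.** *Let Assumption 1 hold and let $\gamma_0<\infty$. Suppose that, for some $\alpha\ge1$, on the imaginary axis*

$$\alpha^{-1}(I+P^*P)\preceq G_{12}^*G_{12}\preceq\alpha(I+P^*P),\qquad \alpha^{-1}(I+PP^*)\preceq G_{21}G_{21}^*\preceq\alpha(I+PP^*).$$

*Then $\lambda/\alpha\le J_{dcnt}\le\alpha\gamma_0^2\lambda$. For the normalized LQG cost $\|T(P,K)-E_u\|_{H_2}$, we also have $J_{opt}^2\le(1+\gamma_0^4)J_{cnt}^2$.*

So when $\alpha$, $g_0$ and $\kappa_0$ are bounded, the two centralized Riccati equations determine the price of decentralization up to a size-independent factor.

Finally, consider a platoon $x_i=p_i(s)u_i$, $y_i=x_i-x_{i-1}$, with an undisturbed reference $x_0=0$. Vehicle $i$ may use the noisy measurements of $y_1,\dots,y_i$ and nothing else. With $q_i=|p_i(j\omega)|^{-2}$, define

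$$U_1=1+q_1,\quad U_i=q_i+\frac{U_{i-1}}{1+U_{i-1}},\qquad D_N=0,\quad D_{i-1}=\frac{q_i+D_i}{1+q_i+D_i}.\tag{4}$$

**Corollary 2.** *Fix $r$ and $\theta_0\in(0,\pi/2)$. Consider a family of platoons in which each $p_i$ is nonzero, strictly proper, and has at most $r$ finite poles and zeros, none of them in $\Sigma_{\theta_0}$. Integrators are allowed. Then $\gamma_0$ is bounded if and only if $D_i/U_i$ is bounded over the family, over $i<N$, and over $\omega>0$.*

*This condition holds if there is a fixed $\delta>0$ such that $|p_i(j\omega)|\ge\delta|p_k(j\omega)|$ for all $i>k$ and $\omega>0$.*

For example, take $p_i=1/(m_is^2)$ with masses that do not increase down the string. The optimal gain is then bounded by a universal constant, however widely the masses are spread. No time headway or absolute position measurement is needed.

## III. Closed Loops as Projections

Let $\mathcal G(s)=\{\mathrm{col}\{u,P(s)u\}:u\in\mathbb C^m\}$ be the graph of the plant. By coprime factorization, it extends holomorphically to the poles of $P$ as a family of $m$-dimensional subspaces. Let $O(s)$ be the orthogonal projection onto $\mathcal G(s)$, and define

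$$\mathcal P(s)=\{T\in\mathcal A:T^2=T,\ \operatorname{ran}T=\mathcal G(s)\},\qquad \mathcal N(s)=\{Z\in\mathcal A:\operatorname{ran}Z\subset\mathcal G(s)\subset\ker Z\}.$$

When nonempty, $\mathcal P(s)$ is an affine space with direction $\mathcal N(s)$. If $T\in\mathcal P(s)$ and $X\in\mathcal A$, then $TX(I-T)\in\mathcal N(s)$. A *section* is a function $\Pi$ with $\Pi(s)\in\mathcal P(s)$ for all $s$ in its domain.

### A. The static problem

Away from the poles, the projections onto $\mathcal G(s)$ are exactly the matrices

$$T_Q=\begin{bmatrix}I\\P\end{bmatrix}\begin{bmatrix}I+QP&-Q\end{bmatrix}.\tag{5}$$

By Assumption 1, $T_Q\in\mathcal A$ if and only if $Q\in\mathcal S$. We have $T(P,K)=T_Q$ for $Q=(I-KP)^{-1}K$, and conversely $K=(I+QP)^{-1}Q$. Both maps preserve $\mathcal S$, because the inverse of a matrix is a polynomial in that matrix. Since $I+tQP$ is invertible for all but finitely many $t$,

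$$g(s)=\min_{Q\in\mathcal S}\|T_Q\|=\min_{T\in\mathcal P(s)}\|T\|.$$

Every admissible closed loop is therefore a holomorphic section, and $g_\theta\le\gamma_\theta$.

Conversely, a real rational section bounded on $\Sigma_\theta$ is the closed loop of an admissible controller. Indeed, its $Q$ is proper and $P$ is strictly proper, so $(I+QP)^{-1}Q$ is proper. Rationality of the section can be dispensed with.

**Lemma 1.** *If $\Pi$ is a bounded holomorphic section on $\Sigma_\theta$, then $\gamma_\theta\le\|\Pi\|_{\infty,\theta}$.*

*Proof.* See Appendix B. ∎

### B. Motion of the graph

**Lemma 2.** *As a function of $w=\log s$, the matrix $O$ is $\kappa_\theta$-Lipschitz on the strip $\mathbb S=\{|\operatorname{Im}w|<\pi/2+\theta\}$. Every holomorphic section satisfies $\kappa(s)\le|s|\,\|\Pi'(s)\|$.*

*Proof.* Let $M=\mathrm{col}\{I,P\}$ and $\tilde M=\mathrm{row}\{-P,I\}$. Then $O=M(M^*M)^{-1}M^*$, $I-O=\tilde M^*(\tilde M\tilde M^*)^{-1}\tilde M$, and $\tilde MM'=P'$. Hence

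$$\|(I-O)M'(M^*M)^{-1/2}\|=\kappa(s)/|s|.\tag{6}$$

Differentiation gives $dO=Y+Y^*$ with $Y=(I-O)\,dM\,(M^*M)^{-1}M^*$. The matrix $Y$ maps $\mathcal G$ into $\mathcal G^\perp$ and vanishes on $\mathcal G^\perp$. So $\|dO\|=\|Y\|=\kappa(s)|dw|$. The bound extends to the poles by continuity, and the strip is convex.

For the second claim, differentiate $\Pi M=M$ to obtain $(I-O)M'=(I-O)\Pi'M$, and use (6). ∎

## IV. Derivation of Main Result

Assume $g_\theta<\infty$, and fix numbers $g>g_\theta$ and $\kappa>\kappa_\theta$. We work on the strip $\mathbb S$. We first patch constant controllers into a differentiable section, and then correct it to a holomorphic one. The correction uses only matrix products and integrals against scalar kernels, so it never leaves $\mathcal A$.

### A. Step 1: Patching constant controllers

Let $\ell=1/(6\kappa g)$. Put $\chi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\chi=0$ elsewhere. The functions

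$$\chi_\nu(w)=\chi(\operatorname{Re}w/\ell-\nu_1)\,\chi(\operatorname{Im}w/\ell-\nu_2),\qquad\nu\in\mathbb Z^2,$$

form a $C^1$ partition of unity with $\sum_\nu|\bar\partial\chi_\nu|\le\pi/\ell$. Each is supported on a square of diameter less than $3\ell$.

In each square whose interior meets $\mathbb S$, choose a point $w_\nu\in\mathbb S$ that is not a pole. Choose a constant $K_\nu\in\mathcal S$ such that $T_\nu(w)=T(P(e^w),K_\nu)$ has norm at most $g$ at $w_\nu$. Write $T^0=T_\nu(w_\nu)$.

Let $w\in\mathbb S$ satisfy $|w-w_\nu|<3\ell$, and let $x\in\mathcal G(w)$. By Lemma 2,

$$|(I-T^0)x|=|(I-T^0)(I-O(w_\nu))x|\le3g\kappa\ell|x|=|x|/2.$$

So $T^0$ maps $\mathcal G(w)$ bijectively onto $\mathcal G(w_\nu)$, with an inverse of norm at most $2$.

The matrix $T_\nu(w)$ is the projection onto $\mathcal G(w)$ along the fixed subspace $\ker T^0=\{\mathrm{col}\{K_\nu y,y\}\}$. It equals $(T^0|_{\mathcal G(w)})^{-1}T^0$, and so $\|T_\nu(w)\|\le2g$. In particular, $T_\nu$ is a holomorphic section near $w_\nu$, including at the poles of $P$.

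Define $T=\sum_\nu\chi_\nu T_\nu$ and $\Delta=\bar\partial T=\sum_\nu(\bar\partial\chi_\nu)T_\nu$. Then $T$ is a $C^1$ section. Since $\sum_\nu\bar\partial\chi_\nu=0$, we have $\Delta(w)\in\mathcal N(w)$. Moreover,

$$\|T(w)\|\le2g,\qquad\|\Delta(w)\|\le\delta_0:=12\pi\kappa g^2.\tag{7}$$

### B. Step 2: A weighted Cauchy transform

Put $\tau=400\kappa^2g^2$ and $\|\varphi\|_\tau=\sup_{\mathbb S}e^{-\tau(\operatorname{Im}w)^2}\|\varphi(w)\|$. For a bounded continuous $\varphi$ on $\mathbb S$, define

$$(\mathcal C\varphi)(w)=\int_{\mathbb S}\frac{e^{\psi(w,w')}}{\pi(w-w')}\,\varphi(w')\,dA(w'),$$

$$\psi(w,w')=-2j\tau(\operatorname{Im}w')(w-w')-\frac\tau2(w-w')^2.$$

With $\rho=|w-w'|$, a direct computation gives

$$\operatorname{Re}\psi=\tau(\operatorname{Im}w)^2-\tau(\operatorname{Im}w')^2-\tau\rho^2/2.\tag{8}$$

So the integral converges absolutely, and $\mathcal C\varphi$ is bounded and continuous. The function $\psi$ is holomorphic in $w$ and vanishes at $w=w'$. Therefore $\bar\partial\mathcal C\varphi=\varphi$ in the sense of distributions.

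Let $\mathcal B$ be the Banach space of bounded continuous functions with $\varphi(w)\in\mathcal N(w)$, under the norm $\|\cdot\|_\tau$. Define two operators on $\mathcal B$ by

$$\mathcal Z\varphi=T(\mathcal C\varphi)(I-T),\qquad\mathcal R\varphi=\Delta(\mathcal C\varphi)(I-T)-T(\mathcal C\varphi)\Delta.$$

Both map $\mathcal B$ into itself. Since $T\varphi(I-T)=\varphi$, the product rule gives

$$\bar\partial\mathcal Z\varphi=\varphi+\mathcal R\varphi.\tag{9}$$

**Proposition 1.** *As operators on $\mathcal B$, $\|\mathcal R\|\le1/2$ and $\|\mathcal Z\|\le3/\sqrt\tau$.*

*Proof.* Write $T,\Delta,O$ for their values at $w$. By Lemma 2, $\|(I-O)Y\|\le\kappa\rho\|Y\|$ whenever $\operatorname{ran}Y\subset\mathcal G(w')$. Likewise, $\|YO\|\le\kappa\rho\|Y\|$ whenever $Y$ vanishes on $\mathcal G(w')$. We also have

$$I-T=(I-T)(I-O),\qquad T=OT,\qquad\Delta=\Delta(I-O)=O\Delta.$$

Take $Y\in\mathcal N(w')$, and apply these facts first on the left and then on the right. By (7),

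$$\|TY(I-T)\|\le(1+2g\kappa\rho)^2\|Y\|,$$

$$\|\Delta Y(I-T)\|+\|TY\Delta\|\le2\delta_0\kappa\rho(1+2g\kappa\rho)\|Y\|.$$

Now set $Y=\varphi(w')$, use (8), and integrate in polar coordinates about $w$. Since $2g\kappa=\sqrt\tau/10$,

$$\|\mathcal R\|\le4\delta_0\kappa\int_0^\infty\rho\Big(1+\frac{\sqrt\tau\rho}{10}\Big)e^{-\tau\rho^2/2}d\rho=\frac{48\pi}{400}\Big(1+\frac{\sqrt{\pi/2}}{10}\Big)<\frac12,$$

$$\|\mathcal Z\|\le2\int_0^\infty\Big(1+\frac{\sqrt\tau\rho}{10}\Big)^2e^{-\tau\rho^2/2}d\rho=\frac{1.01\sqrt{2\pi}+0.4}{\sqrt\tau}<\frac3{\sqrt\tau}.\qquad∎$$

### C. Step 3: The holomorphic correction

*Proof (of Theorem 1).* By Proposition 1, $\varphi=(I+\mathcal R)^{-1}\Delta$ exists in $\mathcal B$, and $\|\varphi\|_\tau\le2\delta_0$. Put

$$\Pi=T-\mathcal Z\varphi.$$

This is a continuous section. By (9) it satisfies $\bar\partial\Pi=0$, so it is holomorphic by Weyl's lemma. We have $\|\mathcal Z\varphi\|_\tau\le6\delta_0/\sqrt\tau<12g$, and $|\operatorname{Im}w|<\pi$ on $\mathbb S$. Hence

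$$\|\Pi\|_{\infty,\theta}\le2g+12g\,e^{\pi^2\tau}\le14g\exp(4000\kappa^2g^2).$$

Apply Lemma 1, and let $g\downarrow g_\theta$ and $\kappa\downarrow\kappa_\theta$. Together with Section III-A, this proves (1).

If $s\in\Sigma_{\theta'}$, the disc of radius $|s|\sin(\theta-\theta')$ about $s$ lies in $\Sigma_\theta$. Cauchy's estimate for a closed loop, combined with Lemma 2, gives (2).

Statement (a) and the sufficiency in (b) follow from (1). The necessity in (b) follows from (1) and (2) with $\theta'=\theta/2$. ∎

## V. Triangular Problems

Let $E_i$ be the orthogonal projection onto the channels of players $1,\dots,i$. Let $\mathcal F_i=\ker E_i$, so that $\mathcal F_0=\mathbb C^{m+p}$ and $\mathcal F_N=\{0\}$. A matrix *respects cut $i$* if it maps $\mathcal F_i$ into itself. It lies in $\mathcal A$ exactly when it respects every cut.

We use Arveson's distance formula [2] in the following form. For finite chains, it also follows by repeated use of Parrott's theorem [13].

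**Lemma 3 (Arveson).** *Let $(\mathcal X_i)$ and $(\mathcal Y_i)$ be finite decreasing chains of closed subspaces of Hilbert spaces $\mathcal X$ and $\mathcal Y$. Let $B_*:\mathcal X\to\mathcal Y$ be bounded. Suppose that for each $i$ there is an operator $B_i$ with $\|B_i\|\le b$ and $(B_i-B_*)\mathcal X_i\subset\mathcal Y_i$. Then one operator $B$ with $\|B\|\le b$ satisfies $(B-B_*)\mathcal X_i\subset\mathcal Y_i$ for all $i$.*

### A. The static gain

*Proof (of Theorem 2(a)).* The argument applies to any constant triangular matrix $P$. A projection $T$ onto $\mathcal G$ is determined by $B=T|_{\mathcal G^\perp}:\mathcal G^\perp\to\mathcal G$, and $\|T\|^2=1+\|B\|^2$.

Let $B_*$ correspond to $Q=0$ in (5), which gives a triangular projection. Then $T$ respects cut $i$ if and only if $B-B_*$ maps $(I-O)\mathcal F_i$ into $\mathcal G\cap\mathcal F_i$. By Lemma 3, the optimal static $N$-player gain is the largest of the optimal static two-player gains.

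Fix a cut. Let $\mathcal G_h,\mathcal G_t$ be the graphs of $P_h,P_t$, and let $O_h,O_t$ be their orthogonal projections. An element of $\mathcal G$ with head $x_h=\mathrm{col}\{u,P_hu\}$ has its tail in $\mathrm{col}\{0,P_cu\}+\mathcal G_t$. The smallest such tail is

$$Lx_h:=(I-O_t)\,\mathrm{col}\{0,P_cu\},\qquad|Lx_h|=|(I+P_tP_t^*)^{-1/2}P_cu|.\tag{10}$$

Thus $\|L\|=c_i$.

A projection onto $\mathcal G$ that respects the cut sends $(x_h,0)$ to an element of $\mathcal G$ with head $x_h$. Its squared norm is therefore at least $1+c_i^2$. The projection $(a,b)\mapsto(O_ha,\ LO_ha+O_tb)$ attains this value, since $LO_ha\perp O_tb$. ∎

### B. Gluing two-player controllers

The inequality $\gamma^{cut}_\theta\le\gamma_\theta$ is immediate. For the upper bounds, fix $\bar\gamma>\gamma_\theta^{cut}$. For $1\le i<N$, choose a closed loop $T_i$ that respects cut $i$ and has $\|T_i\|_{\infty,\theta}\le\bar\gamma$. Put $T_0=T_1$ and $T_N=T_{N-1}$, and define

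$$T_*=\sum_{i=1}^N(T_iE_i-T_{i-1}E_{i-1})\,T_i.\tag{11}$$

The range of $T_*$ lies in $\mathcal G$. On $\mathcal G$ the sum telescopes to the identity, so $T_*$ is a projection onto $\mathcal G$.

The $i$-th term vanishes on $\mathcal F_i$, because $T_i\mathcal F_i\subset\mathcal F_i$. Its range lies in $\mathcal F_{i-1}$, because for $x\in\mathcal G$

$$(T_iE_i-T_{i-1}E_{i-1})x=T_{i-1}(I-E_{i-1})x-T_i(I-E_i)x.$$

So the $i$-th term reads only players $1,\dots,i$ and acts only on players $i,\dots,N$. These are the rectangular blocks used in [19]. It follows that $T_*$ is a real rational triangular section with norm at most $2N\bar\gamma^2$. This proves the first part of (3).

### C. Replacing length by damping

**Proposition 2.** *Identify $\Sigma_\theta$ with $\mathbb D$ by any conformal map. There is a holomorphic triangular section $\Pi$ with $\|\Pi(z)\|\le3\bar\gamma^2/(1-|z|^2)$.*

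*Proof.* We use bounded operators from $\ell^2(\mathbb C^{m+p})$ to the Hardy space $H^2(\mathbb D;\mathbb C^{m+p})$. Write $k_\zeta x=(x,\zeta x,\zeta^2x,\dots)$. Such an operator $B$ is determined by its holomorphic kernel $B(z,\zeta)x=(Bk_\zeta x)(z)$. Three standard facts are needed.

- $\|B(z,z)\|\le\|B\|/(1-|z|^2)$.
- Multiplying a kernel by $z$ or by $\zeta$ does not increase the operator norm. Multiplying it on the left by a bounded holomorphic $X(z)$ increases the norm by a factor of at most $\sup\|X\|$.
- The kernel $D[X]=(X(\zeta)-X(z))/(z-\zeta)$ defines a block Hankel operator of norm at most $\sup\|X\|$.

For $0\le i\le N$, define the decreasing chains

$$\mathcal X_i=\overline{\operatorname{span}}\{k_\zeta x:\zeta\in\mathbb D,\ x\in\mathcal G(\zeta)+\mathcal F_i\},$$

$$\mathcal Y_i=\{h:h(z)\in\mathcal G(z)+\mathcal F_i\ \ \forall z\},\qquad\mathcal Y_i'=\{h:h(z)\in\mathcal G(z)\cap\mathcal F_i\ \ \forall z\}.$$

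The kernel $D[T_i]-D[T_*]$ preserves $\mathcal F_i$. It sends $x\in\mathcal G(\zeta)$ to $(T_*(z)-T_i(z))x/(z-\zeta)\in\mathcal G(z)$. Hence it maps $\mathcal X_i$ into $\mathcal Y_i$. Lemma 3 gives an operator $B$ with $\|B\|\le\bar\gamma$ and $(B-D[T_*])\mathcal X_i\subset\mathcal Y_i$ for all $i$.

Put $X=I-(z-\zeta)B$. Then $\|X\|\le1+2\bar\gamma$ and $X(z,z)=I$. Moreover,

$$X=I-T_*(\zeta)+T_*(z)-(z-\zeta)(B-D[T_*]),$$

which shows that $X\mathcal X_i\subset\mathcal Y_i$ for all $i$.

Next let $\Lambda_i=(I-T_i(z))X$ and $\Lambda_*=(I-T_*(z))X$. Then $\|\Lambda_i\|\le3\bar\gamma^2$. The matrix $T_*-T_i$ maps $\mathcal G+\mathcal F_i$ into $\mathcal G\cap\mathcal F_i$, so $(\Lambda_i-\Lambda_*)\mathcal X_i\subset\mathcal Y_i'$. A second use of Lemma 3 gives $\Lambda$ with $\|\Lambda\|\le3\bar\gamma^2$ and $(\Lambda-\Lambda_*)\mathcal X_i\subset\mathcal Y_i'$ for all $i$.

On the diagonal, $\Lambda(z,z)-(I-T_*(z))$ maps $\mathcal G(z)+\mathcal F_i$ into $\mathcal G(z)\cap\mathcal F_i$ for $0\le i\le N$. It therefore lies in $\mathcal N(z)$. So $\Pi(z)=I-\Lambda(z,z)$ is a section, and $\|\Pi(z)\|=\|\Lambda(z,z)\|$. ∎

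*Proof (of the second part of (3)).* The map $\sigma=s^{\pi/(\pi+2\theta)}$ sends $\Sigma_\theta$ onto the right half-plane. For each integer $k$, apply Proposition 2 with $z=(\sigma-2^k)/(\sigma+2^k)$. Call the resulting section $\Pi_t$ for all $t\in[2^k,2^{k+1})$. Since $1-|z|^2=2^{k+2}\operatorname{Re}\sigma/|\sigma+2^k|^2$,

$$\|\Pi_t\|\le\frac{3\bar\gamma^2|\sigma+t|^2}{2t\operatorname{Re}\sigma}.$$

The weights $6\sigma^2t/(\sigma+t)^4$ are holomorphic in $\sigma$ and integrate to $1$ over $t>0$. Hence

$$\Pi=\int_0^\infty\frac{6\sigma^2t}{(\sigma+t)^4}\,\Pi_t\,dt$$

is a holomorphic section, and

$$\|\Pi\|\le\frac{9\bar\gamma^2|\sigma|^2}{\operatorname{Re}\sigma}\int_0^\infty\frac{dt}{|\sigma|^2+t^2}=\frac{9\pi\bar\gamma^2}{2\cos\arg\sigma}.$$

On $\Sigma_{\theta'}$ we have $\cos\arg\sigma\ge\sin\frac{\pi(\theta-\theta')}{\pi+2\theta}\ge(\theta-\theta')/\pi$. Since $9\pi^2/2<45$, Lemma 1 completes the proof. ∎

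### D. Sharpness

We now prove Theorem 2(c). In the example, channels are indexed by intervals. Information that arrives in time flows from right to left, whereas the order of the players lets information flow only from left to right. A triangular controller is therefore always too late. A two-player controller loses only the information that crosses one point.

**The plant.** Let $a=[l_a,r_a]$ range over the dyadic subintervals of $\{1,\dots,N\}$, and let $|a|$ be the cardinality of $a$. Let $V$ be the matrix with columns $|a|^{-\varepsilon/2}\mathbf 1_a$, and put $P^0=V^TV$.

There is one input and one output for each interval. Input $a$ belongs to player $l_a$ and is assigned the *time* $-r_a$. Output $b$ belongs to player $r_b$ and is assigned the time $1-l_b$. Define

$$P_{ba}(s)=P^0_{ba}\,\beta(s)^{1+r_a-l_b},\qquad\beta(s)=\frac{1-s}{(1+s)(1+s/N)}.$$

If $P^0_{ba}\ne0$, then $a$ and $b$ intersect, so $l_a\le r_b$ and $l_b\le r_a$. Thus $P$ is triangular, stable and strictly proper.

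**Lower bound.** An admissible stable closed loop contains the block $P+PQP$, where $Q$ is stable and $Q_{ab}=0$ unless $r_b\le l_a$. Let $o=[1,N]$. Then $P_{oo}=N^{1-\varepsilon}\beta^N$.

Every nonzero term $P_{oa}Q_{ab}P_{bo}$ contains $\beta$ to the power $N+1+r_a-l_b\ge N+1$. Divide $(P+PQP)_{oo}$ by the all-pass function $((1-s)/(1+s))^N$, and evaluate at $s=1$. The maximum principle gives

$$\gamma_0\ge N^{1-\varepsilon}(1+1/N)^{-N}\ge N^{1-\varepsilon}/3.$$

**A splitting estimate.** For any interval $J\subset[1,N]$, let $V_J$ consist of the columns of $V$ with $a\subset J$, and put $P_J=V_J^TV_J$. Partition $J$ into at most three intervals $J_k$, and let $\hat P=\mathrm{diag}\{P_{J_k}\}$.

Call a dyadic interval in $J$ *split* if it lies in no $J_k$. Let $\iota$ be the inclusion of the unsplit coordinates. Define a matrix $C$ on the coordinate vectors by

$$Ce_a=\sum_{a'}(|a'|/|a|)^{\varepsilon/2}e_{a'},$$

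where $a'$ ranges over the maximal unsplit dyadic subintervals of $a$. Then $C\iota=I$ and $\mathrm{row}\{V_{J_k}\}C=V_J$. The $J_k$ are disjoint, so $P_J=C^T\hat PC$.

At most two intervals of each length are split. Hence each column of $C$ involves at most four intervals of each length, and each row involves at most one. By the Schur test, $\|C\|\le\mu:=2/(1-2^{-\varepsilon/2})$.

Let $\hat T$ be the projection (5) for the plant $\hat P$ and a parameter $\hat Q$. For the plant $P_J$ and the parameter $Q=\iota\hat Q\iota^T$, multiplication gives

$$T_Q=\mathrm{diag}\{\iota,C^T\}\,\hat T\,\mathrm{diag}\{C,\iota^T\}+\mathrm{diag}\{I-\iota C,0\}.$$

Since $\iota C$ is a projection of norm at most $\mu$,

$$\|T_Q\|\le2\mu^2\|\hat T\|.\tag{12}$$

**Upper bound.** Order the channels by time. The constant plant $P_J$ is triangular in this order. The cut between times $-k$ and $1-k$ forbids exactly the entries $Q_{ab}$ with $r_a\ge k$ and $l_b\le k$.

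Partition $J$ into its parts to the left of $k$, at $k$, and to the right of $k$. On the two outer parts, use the orthogonal projection onto the graph. On $\{k\}$, use $Q=0$, which has gain $\sqrt2$. By (12), this time cut is respected with gain at most $2\sqrt2\mu^2$.

By Section V-A, a single parameter $Q_J$ respects all time cuts with the same gain. Taking its real part, we may assume that it is real.

Now fix a player cut $i$. Apply (12) to the partition $[1,i]\cup[i+1,N]$, using these two parameters. The resulting $Q^0$ respects cut $i$ and all time cuts, and $\|T_{Q^0}\|\le4\sqrt2\mu^4$.

Let $W(s)$ be the diagonal matrix whose entry at each channel is $\beta(s)$ raised to the time of that channel. Then $WT_{Q^0}W^{-1}$ is a projection onto the graph of $P$, and it respects cut $i$. It is a polynomial in $\beta$ of degree at most $N$, with norm $\|T_{Q^0}\|$ when $|\beta|=1$. By the maximum principle, its norm is at most $\max\{1,|\beta|\}^N\|T_{Q^0}\|$.

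On $\Sigma_\theta$ we have $|1-s|/|1+s|\le(1+\sin\theta)/\cos\theta$ and $|1+s/N|\ge\cos\theta$. So $|\beta|\le1/(1-\sin\theta)$, and $|\beta|^N\le4$ when $\theta=1/N$. Therefore $\gamma^{cut}_{1/N}\le16\sqrt2\mu^4=:C_\varepsilon$. ∎

## VI. Conclusion and Future Work

Under a QI sparsity constraint, the existence of well-damped controllers with size-independent gain is decided by two pointwise conditions on the plant. For chains, both conditions are explicit, and the worst-case gap to the two-player cut-set bound has exponent one in $\min\{N,1/\theta\}$.

Several questions remain. We have not bounded the order of the controllers, and we do not know whether the factor $g_\theta^2$ in the exponent of (1) is needed. Communication delays and general $H_\infty$ performance channels are also outside the present results.

## Appendix

### A. Quadratic invariance and Assumption 1

Let $\mathcal S$ be a sparsity subspace, and let $\mathcal V$ be the space of matrices with the sparsity pattern of $P$. By [14, Theorem 26], $\mathcal S$ is QI under $P$ if and only if $\mathcal S\mathcal V\mathcal S\subset\mathcal S$.

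Let $\mathcal A$ be generated by $I$, $E_u$, the space $\mathcal S$ in the upper right block, and the space $\mathcal V$ in the lower left block. The upper right block of $\mathcal A$ is spanned by the products $\mathcal S(\mathcal V\mathcal S)^k$, $k\ge0$. It therefore equals $\mathcal S$.

### B. Proof of Lemma 1

Let $\Omega$ be the closure of $\Sigma_\theta$ in the Riemann sphere. Let $\mathfrak R$ be the ring of complex rational functions with no poles in $\Omega$. It is a localization of $\mathbb C[1/(s+1)]$, and hence a principal ideal domain.

Write $\Pi$ in a fixed basis of $\mathcal A$. Being a section amounts to the linear equations

$$\Pi\,\mathrm{col}\{I,P\}=\mathrm{col}\{I,P\},\qquad\mathrm{row}\{-P,I\}\,\Pi=0.$$

After clearing denominators, their coefficients lie in $\mathfrak R$. Put this system in Smith form over $\mathfrak R$. In the new coordinates, each unknown is either free or equal to a specified rational function. The specified functions are bounded on $\Sigma_\theta$, because $\Pi$ is, so they lie in $\mathfrak R$. Thus

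$$\Pi=\Pi_0+\sum_kh_kZ_k.$$

Here the sum is finite, $\Pi_0$ and $Z_k$ have entries in $\mathfrak R$, and the scalar functions $h_k$ are bounded and holomorphic. Any other holomorphic choice of the $h_k$ also gives a section.

Map $\Sigma_\theta$ conformally onto $\mathbb D$. This map extends to a homeomorphism from $\Omega$ onto the closed disc. By uniform continuity of $\Pi_0$ and $Z_k$, the section $\Pi_0(z)+\sum_kh_k(tz)Z_k(z)$ differs from $\Pi(tz)$ by a quantity that tends to zero uniformly as $t\uparrow1$.

By Mergelyan's theorem, each $h_k(tz)$ is a uniform limit on $\Omega$ of polynomials in $1/(s+1)$. So there are rational sections $\Pi_1$ with norm arbitrarily close to, or below, $\|\Pi\|_{\infty,\theta}$. The average $\frac12\big(\Pi_1(s)+\overline{\Pi_1(\bar s)}\big)$ is a real rational section with no larger norm. By Section III-A, it is an admissible closed loop. ∎

### C. Proof of Corollary 1

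Let $T_c=T(P,K_c)$, with parameter $Q_c$. The finite-cost closed loops of stabilizing controllers form an affine set, on which $K_c$ minimizes the $H_2$ norm. So every such controller, with parameter $Q$, has squared cost $J_{cnt}^2+\|G_{12}(Q-Q_c)G_{21}\|_{H_2}^2$.

By (5), $T_Q-T_c=\mathrm{col}\{I,P\}(Q-Q_c)\,\mathrm{row}\{P,-I\}$. By hypothesis, $\|G_{12}(Q-Q_c)G_{21}\|_{H_2}$ is therefore within a factor $\alpha$ of $\|T_Q-T_c\|_{H_2}$. If $T_Q$ is $\mathcal A$-valued, the latter norm is at least $\lambda$. This gives the lower bound.

For the upper bound, let $T_*$ be any admissible stable closed loop. Let $Y$ be the pointwise Frobenius-orthogonal projection of $T_c$ onto $\mathcal A$, and put

$$T=T_*+T_*Y(I-T_*).$$

This is a stable real rational section. Since $T_c=T_*+T_*T_c(I-T_*)$,

$$\|T-T_c\|_{H_2}=\|T_*(Y-T_c)(I-T_*)\|_{H_2}\le\|T_*\|_{\infty,0}^2\,\lambda.$$

Take the infimum over $T_*$. For the normalized cost, $\alpha=1$, and $\lambda\le\|T_c-E_u\|_{H_2}=J_{cnt}$ because $E_u\in\mathcal A$. ∎

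### D. Proof of Corollary 2

The plant is $P=(I-S)\,\mathrm{diag}\{p_i\}$, where $S$ is the lower shift matrix. Hence $sP'=P\,\mathrm{diag}\{sp_i'/p_i\}$, and $\kappa(s)\le\max_i|sp_i'/p_i|$.

If $\operatorname{Re}s\ge0$, $s\ne0$ and $a\notin\Sigma_{\theta_0}$, then $|s/(s-a)|\le1/\sin\theta_0$. So $|sp_i'/p_i|\le\bar\kappa:=r/\sin\theta_0$, and $\kappa_0\le\bar\kappa$.

At a point $s$, put $q_k=|p_k(s)|^{-2}$. The squared norm of an element of the graph is

$$\sum_k\big(q_k|x_k|^2+|x_k-x_{k-1}|^2\big).$$

Fix $x_i=1$. Eliminating one variable at a time shows that the minimum of the terms with $k\le i$ is $U_i$, and that the minimum of the terms with $k>i$ is $D_i$. By (10), $c_i(s)^2=D_i/U_i$.

Moving $s\in\Sigma_0$ along a circle about the origin to the imaginary axis changes each $q_k$ by a factor of at most $e^{\pi\bar\kappa}$. It therefore changes $D_i/U_i$ by a factor of at most $e^{2\pi\bar\kappa}$. Theorem 1(a) and Theorem 2(a) now give the stated equivalence.

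For the last claim, we may assume $\delta\le1$. Take the minimizer for $U_i$ and reflect it: set $x_{i+k}=x_{i-k}$ for $k\le i$, and zero afterwards. Since $q_{i+k}\le\delta^{-2}q_{i-k}$ for $1\le k<i$, we obtain $D_i\le\delta^{-2}U_i$. ∎

### E. The dependence on $\kappa$ is optimal

Let $\wp$ be the Weierstrass function of the square lattice. Then $\wp(nw)=R_n(\wp(w))$ for a real rational function $R_n$. Choose a real Möbius map $M$ that sends the four branch values of $\wp$ into the open left half-plane, and put $\phi=M\circ\wp$.

Define a scalar plant $P_n=\Theta_n\circ R_n\circ M^{-1}$, where $\Theta_n$ is a real rotation of the Riemann sphere chosen so that $P_n(\infty)=0$. Then $P_n(\phi(w))=\Theta_n(\wp(nw))$.

The spherical derivative of $\wp$ is bounded. That of $\phi$ is bounded below on the preimage of the closed right half-plane, including $\infty$. The chain rule gives $\kappa_0\le Cn$. Also $g_0=1$, since the orthogonal projection is admissible.

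Fix a closed disc on which $\phi$ is injective with image in $\Sigma_0$. For large $n$, this image contains a zero of $P_n$ and at least $c_1n^2$ distinct poles. The sensitivity function of any stabilizing controller equals $1$ at the zero and vanishes at the poles.

The pseudohyperbolic distances within the image are at most some $t<1$. Dividing out the Blaschke factors of the poles gives $1\le\gamma_0t^{c_1n^2}$. Hence $\gamma_0\ge\exp(c\kappa_0^2)$ for a constant $c>0$, and $\kappa_0\to\infty$ by (1).

### F. Failure without quadratic invariance

Take $P=(I-S)/s^2$, and let $\mathcal S$ be the diagonal matrices. This is predecessor following, and $\kappa_0\le2$.

At a point $s$, choose $K=-(s^2/|s|^2)I$. Then $A=-KP$ satisfies $A+A^*\succeq0$. So $(I+A)^{-1}$ and $A(I+A)^{-1}$ are contractions, and $g_0\le2$.

Nevertheless, $\gamma_0\to\infty$ as $N\to\infty$. This is the string instability phenomenon of [11], [17]. We include the argument for this particular gain.

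Suppose $K=-\mathrm{diag}\{k_i\}$ achieves gain $\gamma$. Put $t_i=k_i/(s^2+k_i)$ and $F=\prod_it_i$. The functions $(1-t_i)/s^2$, $s^2t_i$ and $s^2F$ are entries of the closed loop, so they are bounded by $\gamma$. In particular, $F(0)=1$ and $F'(0)=0$. Bode's integral inequality then gives

$$\int_0^\infty\omega^{-2}\log|F(j\omega)|\,d\omega\ge0.$$

The same three bounds show that $\log|F(j\omega)|$ is at most

- $N\gamma\omega^2$ for $\omega\le N^{-1/2}$,
- $\log(\gamma N)$ for $N^{-1/2}\le\omega\le\sqrt{2\gamma}$,
- $-N\log2$ for $\omega\ge\sqrt{2\gamma}$.

Therefore $N\log2/\sqrt{2\gamma}\le\sqrt N\,(\gamma+\log(\gamma N))$. This fails for fixed $\gamma$ and large $N$.
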